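\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Z{\mathbb{Z}}
\def\opt{{\rm opt}}
\def\NP{{\rm NP}}
\def\BPP{{\rm BPP}}

\begin{document}

\title{\bf Approximation Thresholds for\\ Unimodular Intersection Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $k\leq n$, the least number of edges lying in at least $k$ out of $n$
perfect matchings of a bipartite graph can be approximated in polynomial time within
$(n-k+1)/\gcd(n,k-1)$, and within no smaller constant unless $\NP\subseteq\BPP$.
The same holds for totally unimodular systems. For such systems and fixed $n$, we also
classify every fixed integer combination and every lexicographic ordering of these
$n$ counts as polynomial time minimizable or NP-hard.
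\end{abstract}

\section{Introduction}

Let $G$ be a bipartite graph in which we must choose $n$ perfect matchings, repetitions
allowed. An edge is {\em $k$-vulnerable} if it lies in $k$ or more of them, and $f_k$
denotes the number of such edges. Think of the matchings as alternative assignments, one of
which will be drawn at random. If every edge used with probability at least $k/n$ must
be guarded, then $f_k$ is the number of guards. Kaibel, Onn and Sarrabezolles \cite{KOS}
showed how to minimize $f_n$ in polynomial time, then $f_{n-1}$ subject to that, and so on
down to $f_1$. We ask how far their result extends to other objectives, beginning with
a single $f_k$.

Their setting is the following. Let $A$ be a totally unimodular matrix with $d$ columns,
let $b$ be an integer vector, and let $S:=\{z\in\{0,1\}^d: Az=b\}$. We call $S$ a
{\em unimodular system}. The {\em load} of $x=(x^1,\dots,x^n)\in S^n$ is
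$y:=x^1+\cdots+x^n$. Let $\bar x^k$ be the indicator vector of $\{i:y_i\geq k\}$ and let
$f_k(x)$ be the size of this set. Given $c=(c^1,\dots,c^n)\in\Z^{dn}$, the
{\em shifted problem} is
\begin{equation}\label{shifted}
\min\Big\{\sum_{k=1}^n c^k\bar x^k\ :\ x\in S^n\Big\}\ .
\end{equation}
The core lemma of \cite{KOS} solves \eqref{shifted} in polynomial time when
$c^1\leq\cdots\leq c^n$. This was carried over to matroids in \cite{LO}, and the case
$c^1\geq\cdots\geq c^n$ is easy as well \cite{GHKO}.

For $s$-$t$ paths with $n$ part of the input, minimizing $f_2$ is hard even to approximate
\cite{OSZ}. But for paths and fixed $n$, each $f_k$ can be minimized in polynomial time
\cite{AENYZ}. The closest lower bound we know for unimodular systems and fixed $n$ is in
\cite{KLMO}: solving \eqref{shifted} exactly is NP-hard for bipartite matchings and $n=2$,
with costs of both signs that vary from edge to edge. We determine the best approximation
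ratio for every $n$ and $k$.

\begin{theorem}\label{Main}
Fix integers $1\leq k\leq n$ and let
$$\rho\ :=\ \frac{n-k+1}{\gcd(n,k-1)}\ .$$
Minimizing $f_k$ over unimodular systems has a polynomial time $\rho$-approximation
algorithm. Unless $\NP\subseteq\BPP$, no smaller constant ratio can be achieved in
polynomial time, even for perfect matchings in simple bipartite graphs.
\end{theorem}

For instance, for $n=12$ and $k=1,\dots,12$ the thresholds are
$$1,\ 11,\ 5,\ 3,\ 2,\ 7,\ 1,\ 5,\ 1,\ 1,\ 1,\ 1\ .$$
The threshold for the number $f_2$ of shared edges is $n-1$. The threshold for $f_{n-1}$
is $1$ for even $n$ and $2$ for odd $n$. The same proof measures the price of dropping
monotonicity from the core lemma of \cite{KOS}.

\begin{theorem}\label{Levels}
Fix $n$ and a nonempty $K\subseteq\{1,\dots,n\}$. Let $g$ be the greatest common divisor
of $n$ and all $k-1$ with $k\in K$, and let $\rho:=(n+1-\min K)/g$. Problem \eqref{shifted}
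over unimodular systems, with $c\geq0$ and $c^k=0$ for $k\notin K$, has a polynomial time
$\rho$-approximation algorithm. Unless $\NP\subseteq\BPP$, no smaller constant ratio can be
achieved in polynomial time, even for bipartite perfect matchings and $0/1$ costs.
In particular, the threshold for arbitrary nonnegative costs is $n$.
\end{theorem}

For exact solution we can treat all combinations of the $f_k$, and the reductions are
deterministic. Let $\varphi$ be a function on an interval of integers. Call $a$ a
{\em corner} of $\varphi$ if some affine function is at most $\varphi$ on the interval, with
equality exactly at $a$. The {\em convex envelope} $\check\varphi$ interpolates $\varphi$
linearly between consecutive corners.

\begin{theorem}\label{Dichotomy}
Fix $n$ and $w\in\Z^n$. Let $\varphi(j):=w_1+\cdots+w_j$ for $0\leq j\leq n$, and let $g$
be the greatest common divisor of the corners of $\varphi$. If $\varphi$ and
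$\check\varphi$ agree on all multiples of $g$ in $[0,n]$, then $\sum_k w_kf_k$ can be
minimized over unimodular systems in polynomial time. Otherwise this is NP-hard, even when
$A$ is the incidence matrix of a directed graph.
\end{theorem}

The algorithms are that of \cite{KOS} applied to convex relaxations, and our contribution
lies in the lower bounds. Their core is Lemma \ref{core}, which shows that for fixed-charge
flows with capacities at most $U$, the ratio $U$ of the linear relaxation is optimal for
every fixed $U\geq2$, unless $\NP\subseteq\BPP$. Encoding the labels of a two-prover game by
arcs with fixed charges goes back to \cite{EKS,CCKK}, where capacities are unbounded.
Bounding degrees by sampling constraints goes back to \cite{Tre}, and was used in
\cite{LM,MZ} for asymptotically tight bounds on constraint problems of large constant degree.
To get the exact constant for each $U$ we chain many sampled layers, and prove that every
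choice of short label lists then spans hardly more edges than a forest does.

Section \ref{proof} contains the proofs of the three theorems. In Section \ref{remarks} we
classify all $n!$ lexicographic orders of $f_1,\dots,f_n$ and comment on the hypotheses.

\section{Proof}\label{proof}

By the decomposition theorem of \cite{BT}, the loads of the members of $S^n$ are exactly the
vectors $y\in\{0,\dots,n\}^d$ with $Ay=nb$. A member with a given load can be found in
polynomial time \cite[Lemma 2.1]{KOS}. So we work with loads throughout. All our upper
bounds come from the following observation.

\begin{lemma}\label{convex}
Let $g$ divide $n$. Let $\psi_1,\dots,\psi_d$ be convex functions on $[0,n]$ which are affine
between consecutive multiples of $g$ and are given by their rational values at these
multiples. If $S\neq\emptyset$ then some load minimizing $\sum_i\psi_i(y_i)$ lies in $g\Z^d$,
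and such a load can be found in polynomial time.
\end{lemma}

\begin{proof}
Consider the linear program in $z^1,\dots,z^{n/g}\in[0,1]^d$ with constraint
$A\sum_jz^j=(n/g)b$, where $z^j_i$ has cost $\psi_i(jg)-\psi_i(jg-g)$. By convexity, for any
real $y\in[0,n]^d$ with $Ay=nb$, the cheapest solution with $g\sum_jz^j=y$ costs
$\sum_i(\psi_i(y_i)-\psi_i(0))$. The matrix $[A,\dots,A]$ is totally unimodular, so we can
find an integer optimal solution. Take $y:=g\sum_jz^j$.
\end{proof}

We turn to the lower bounds. A {\em game} consists of a bipartite multigraph with edge set
$E$ and no isolated vertices, a set $\Sigma$ of $q\geq2$ labels, and a relation
$\Pi_e\subseteq\Sigma\times\Sigma$ for each $e\in E$. We require each $\Pi_e$ to be given as
the union of two partial bijections. The graph of a $2$-to-$1$ map is such a union.
A labeling of the vertices {\em satisfies} $e$ if the labels of its ends form a pair in
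$\Pi_e$. The {\em value} of the game is the largest fraction of edges satisfied by a labeling.
We use the $2$-to-$1$ games theorem with imperfect completeness \cite{DKKMS,KMS}, with edge
weights replaced by multiplicities as usual.

\begin{quote}\em
For every $\delta>0$ there is a $q$ such that it is NP-hard to distinguish games with $q$
labels and value at least $1-\delta$ from those of value at most $\delta$.
\end{quote}

Fix integers $U\geq2$, $g\geq1$ and $L>5U$, and put
$$D:=32L^2,\quad \Delta:=120L^3D^2,\quad \ell:=gU\Delta^L,\quad C:=2\ell L+(\ell^2+1)LD\ .$$
Choose $0<\delta\leq L^{-2}$ with $(\ell^2\delta)^{1/\ell}\leq2^{-C-4}$, and then take $q$
from the theorem. Finally let $R$ be a multiple of $L$ which is large enough in terms of all
these constants. Given a game, repeat each edge $R$ times, which preserves the value, and
let $N:=|E|$ be the resulting number of edges.

We build a random multigraph on layers $W_1,\dots,W_L$ of {\em nodes}, each layer being a
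copy of $E$. The {\em type} of a copy of $e$ is the left end of $e$ in odd layers and the
right end of $e$ in even layers. For each $j<L$ we draw $DN$ {\em links} from $W_j$ to
$W_{j+1}$, all independently. A link $(p,p',\pi)$ is drawn by picking a uniform $e\in E$
and then, uniformly and independently, nodes $p\in W_j$ and $p'\in W_{j+1}$ whose types are
the ends of $e$, and one of the two partial bijections $\pi$ of $e$, read from $p$ to $p'$.
Note that each end of a link is uniform in its layer.

Discard every link that has an end of degree more than $\Delta$ or lies on an undirected
cycle of length at most $q$, where two parallel links form a cycle. The {\em lift} is the
graph with a vertex $(p,a)$ for each node $p$ and label $a$, and an edge from $(p,a)$ to
$(p',a')$ for each retained link $(p,p',\pi)$ and each $(a,a')\in\pi$. We say that these
vertices and edges lie {\em over} the corresponding nodes and links.

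\begin{lemma}\label{yes}
Suppose the game has value at least $1-\delta$. Then with probability at least $0.8$, the
lift contains $F:=(1-3/L)UN$ edge-disjoint directed paths from the first layer to the last
which together use at most one vertex over each node, each at most $U$ times.
\end{lemma}

\begin{proof}
First we count discarded links. The degree of a node is a sum of independent indicators with
mean at most $2D$, so its second moment is at most $6D^2$. Hence the expected number of links
at nodes of degree more than $\Delta$ is at most $6D^2LN/\Delta=N/(20L^2)$. All degrees in
the game are at least $R$, so the expected number of links between two given nodes is at most
$D/R$. By independence, the expected number of closed walks with $r$ distinct links is at
most $LN(2D)^{r-1}D/R$. The sum of these bounds over $r\leq q$ is at most $N/(20L^2)$ for
large $R$. So with probability at least $0.9$, at most $N/L^2$ links are discarded.

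Take a labeling satisfying at least $(1-\delta)N$ edges and give each node the label of its
type. Call a link {\em good} if its partial bijection contains the pair of labels of its ends.
Let $P\subseteq W_j$ and $Q\subseteq W_{j+1}$, and put $\xi:=|P|+|Q|-N$. For $e\in E$, let
$\alpha_e$ and $\beta_e$ be the probabilities that a link drawn from $e$ starts in $P$ and
ends in $Q$, respectively. Then $\sum_e\alpha_e=|P|$ and $\sum_e\beta_e=|Q|$. Since
$\alpha_e\beta_e\geq\alpha_e+\beta_e-1$, the expected number of good links from $P$ to $Q$
is at least
$$\frac D2\sum_{e\ {\rm satisfied}}\alpha_e\beta_e\ \geq\ \frac D2(\xi-\delta N)\ .$$
If $\xi\geq2N/L^2$ then this is at least $D\xi/4$. By the Chernoff bound, the number is then
at least $D\xi/8\geq U\xi$ except with probability $e^{-D\xi/32}\leq e^{-2N}$. There are at
most $L4^N$ choices of $j,P,Q$, and $L4^Ne^{-2N}\leq0.1$ for large $R$. So with probability
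at least $0.8$, for all $j,P,Q$, the number $\nu(P,Q)$ of retained good links from $P$ to $Q$
satisfies
$$\nu(P,Q)\ \geq\ U\xi-3UN/L^2\ .$$
For $\xi<2N/L^2$ this holds because the right-hand side is negative.

By the max-flow min-cut theorem, we can then select retained good links from $W_j$ to
$W_{j+1}$, at most $U$ at each node, whose number is
$$\min_{P,Q}\ \big(U(N-|P|)+U(N-|Q|)+\nu(P,Q)\big)\ \geq\ UN-3UN/L^2\ .$$
Give each node $U$ ports. Attach its selected incoming links to distinct ports, and likewise
its selected outgoing links. Start a path at each of the $UN$ ports of $W_1$ and follow the
links from port to port. At most $3UN/L^2$ paths get stuck in any one layer before the last,
so at least $F$ reach $W_L$. Their links are good, so they lift to paths as required.
\end{proof}

The next lemma is the main step. A union bound over all lists of labels would cost a factor
of about $q^{\ell LN}$, which we cannot afford. Instead we guess only a few labels and let
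the links determine the others.

\begin{lemma}\label{no}
Suppose the game has value at most $\delta$. Then with probability at least $0.9$, every
subgraph $H$ of the lift with at most $\ell$ vertices over each node satisfies
$|E(H)|\leq|V(H)|+N$.
\end{lemma}

\begin{proof}
Number all links, discarded or not, by $1,\dots,m$ in the order in which they are drawn.
So $m\leq LDN$. Give each node $\ell$ {\em slots}, each able to hold one label.
A {\em script} consists of initial labels for at most $\ell LN/q$ slots, and sets
$J_1,\dots,J_m\subseteq\{1,\dots,\ell\}^2$. As $q^{1/q}\leq2$, the number of scripts is at most
$$2^{\ell LN}\,q^{\ell LN/q}\,2^{\ell^2m}\ \leq\ 2^{2\ell LN+\ell^2m}\ .$$

A script is run as follows. When link $i=(p,p',\pi)$ is drawn, we call it {\em lucky} if
there is a pair $(a,a')\in\pi$ with $a$ already in a slot of $p$ and $a'$ already in a slot
of $p'$. Next, for each $(r,r')\in J_i$, we tie slot $r$ of $p$ to slot $r'$ of $p'$ by $\pi$.
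Then, as long as a filled slot is tied to an empty one and its label has a partner under the
partial bijection of that tie, we write the partner in the empty slot. Any choices are made
by a fixed rule.

Fix a script and the first $i-1$ links, and suppose link $i$ goes from $W_j$ to $W_{j+1}$.
Let each vertex of the game independently pick a uniform node of its type in
$W_j\cup W_{j+1}$ and a uniform slot of that node, and take the label there, or any label if
the slot is empty. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the
conditional probability that link $i$ is lucky. So that probability is at most $\ell^2\delta$.
Hence a given script has at least $N/\ell$ lucky links with probability at most
$2^m(\ell^2\delta)^{N/\ell}$, and some script does with probability at most
$$2^{CN}(\ell^2\delta)^{N/\ell}\ \leq\ 2^{-4N}\ <\ 0.1\ .$$

It remains to produce such a script from any $H$ violating the lemma. We ignore directions.
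Let $H_i$ be the spanning subgraph of $H$ consisting of the edges over links $1,\dots,i$.
Call a component {\em large} if it has at least $q$ vertices, and {\em small} otherwise.

We claim that a small component of $H_{i-1}$ contains at most one of the ends of the edges of
$H$ over link $i$. The edges over any link form a matching, so these ends are distinct, and
every path of $H$ projects to a nonbacktracking walk of retained links. If a small component
contained two such ends, a path between them would project to such a walk which avoids link
$i$ and has length between $1$ and $q-2$. This walk is either closed or joins the two ends of
link $i$. In both cases there is a cycle of fewer than $q$ retained links, which is impossible.

Now add the edges of $H$ to $H_0$ one at a time, in the order of their links, and follow the
quantity
$$\#\mbox{edges}\ -\ \#\mbox{vertices}\ +\ \#\mbox{small components}\ .$$
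It starts at $0$, ends above $N$, and grows by at most $1$ in each step. Suppose an edge over
link $i$ has an end in a small component of $H_{i-1}$. By the claim, this component is
unchanged when the edge is added, and the edge joins it to another component. So the quantity
does not grow in this step. Therefore more than $N$ edges have both ends in large components
of $H_{i-1}$, where $i$ is the link of the edge. Call their links {\em closing}. At most $\ell$
edges of $H$ lie over any link, so there are more than $N/\ell$ closing links.

For $i=1,\dots,m$ in turn, choose a {\em root} in each large component of $H_i$ that does not
yet contain one. The components in which roots are chosen are pairwise disjoint, since a later
one meeting an earlier one would contain its root. So there are at most
$|V(H)|/q\leq\ell LN/q$ roots. Assign the vertices of $H$ over each node to distinct slots.
Consider the script in which the slots of the roots get their labels and $J_i$ describes the
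edges of $H$ over link $i$. By induction on $i$, after step $i$ the filled slots are exactly
those of the vertices connected to a root in $H_i$, and each holds the label of its vertex.
These include all vertices in large components of $H_i$. So every closing link is lucky for
this script.
\end{proof}

From now on, a {\em flow} in a directed graph with capacities $u_e$ and supplies $b_v$ is an
integer vector $z$ with $0\leq z_e\leq u_e$ whose outflow minus inflow at each vertex $v$ is
$b_v$. Parallel arcs are allowed, loops are not, and all numbers are written in unary.
A network is {\em feasible} if it has a flow, and $\opt$ is the least cost of a flow.

\begin{lemma}\label{core}
Fix integers $U\geq2$ and $g\geq1$, and $0<\epsilon<1$. Consider feasible networks with
supplies in $g\Z$, {\em free} arcs of capacity $g$ or $gU$, and {\em paid} arcs of capacity
$gU$. Let the cost of a flow be the number of paid arcs on which it is positive. Unless
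$\NP\subseteq\BPP$, no polynomial time algorithm computes a number between $\opt$ and
$(U-\epsilon)\opt$ for all such networks.
\end{lemma}

\begin{proof}
Take $L>5U/\epsilon$ and construct the lift of a given game. Split each vertex $(p,a)$ into an
entrance and an exit, joined by a paid arc. Make each edge of the lift a free arc of capacity
$g$ from an exit to an entrance. Add a source $s$ with supply $gF$, a sink $t$ with supply
$-gF$, and a vertex $s_p$ for each $p\in W_1$. Add free arcs of capacity $gU$ from $s$ to each
$s_p$, from $s_p$ to each entrance over $p$, and from each exit over $W_L$ to $t$.

If the conclusion of Lemma \ref{yes} holds, then sending $g$ units along each of its paths
gives a flow of cost at most $LN$.

Suppose instead that the conclusion of Lemma \ref{no} holds. Take any flow, and let $H$ consist
of the vertices and edges of the lift on which it is positive. At most $gU$ units pass over a
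node of $W_1$, and each node has at most $\Delta$ retained links. So at most
$gU\Delta^{j-1}\leq\ell$ units pass over a node of $W_j$, and by integrality $H$ has at most
$\ell$ vertices over each node. Between any two consecutive layers $H$ has at least $F$ edges,
since each carries at most $g$ units. So the cost of the flow is
$$|V(H)|\ \geq\ |E(H)|-N\ \geq\ (L-1)F-N\ \geq\ (L-5)UN\ >\ (U-\epsilon)LN\ .$$

Given an algorithm as in the lemma, accept the game if the network is feasible and the
algorithm returns at most $(U-\epsilon)LN$. This distinguishes the two kinds of games in
polynomial time with error probability at most $0.2$.
\end{proof}

In our problems all capacities equal $n$ and all supplies are multiples of $n$. We show next
that corners make other numbers available, which explains the greatest common divisors in the
theorems. Fix $n$ and a finite set $\Phi$ of integer valued functions on $\{0,\dots,n\}$.
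Let $\gamma$ divide $n$. In a {\em $\gamma$-network}, each arc $e$ has a function
$\varphi_e\in\Phi$, an integer weight $\lambda_e\geq0$, and an offset $o_e\geq0$ with
$o_e+u_e\leq n$, and all supplies, capacities and offsets are multiples of $\gamma$.
A flow $z$ costs
$$\sum_e\lambda_e\varphi_e(o_e+z_e)\ .$$
An $n$-network is {\em plain} if all its offsets are $0$ and all its capacities are $n$.

In any $\gamma$-network, offsets and capacities can be moved into the supplies. Replace the
arc $e$ by a path of three arcs with offset $0$, capacity $n$, function $\varphi_e$ and weights
$0,\lambda_e,0$. Give the two inner vertices supplies $o_e$ and $n-u_e-o_e$, in this order,
and decrease the supply at the head of $e$ by $n-u_e$. The three arcs then carry $z_e$,
$z_e+o_e$ and $z_e+n-u_e$, and their bounds say exactly that $0\leq z_e\leq u_e$. We call this
{\em normalizing}. It preserves flows and their costs, and makes any $n$-network plain.

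\begin{lemma}\label{pin}
Let $\gamma$ divide $n$, let $0\leq o\leq o+u\leq n$ with $o,u\in\gamma\Z$, and let $a$ be a
corner of the restriction of some $\varphi\in\Phi$ to $\{o,\dots,o+u\}$. Any feasible
$\gcd(\gamma,a)$-network can be transformed in polynomial time into a feasible
$\gamma$-network so that $\opt$ changes by a known multiple of $\varphi(a)$.
\end{lemma}

\begin{proof}
Normalize the network and fix a vertex $r$. For each $v\neq r$ there is an integer
$0\leq m_v<\gamma$ with $b_v\equiv m_v(a-o)\pmod\gamma$. Do the following $m_v$ times.
Add a vertex with supply $n(a-o)$, one arc from it to $v$, and $n-1$ arcs from it to $r$.
Give these arcs function $\varphi$, offset $o$, capacity $u$ and weight $M$. Decrease $b_v$ by
$a-o$ and $b_r$ by $(n-1)(a-o)$. Afterwards all supplies except possibly $b_r$ are multiples
of $\gamma$. So is $b_r$, since the supplies sum to zero.

The old flows correspond to the new flows in which every new arc carries $a-o$. In any new
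flow, the $n$ arcs leaving a new vertex carry $a-o$ on average. Since $a$ is a corner and
$\varphi$ is integer valued, they cost $Mn\varphi(a)$ if they all carry $a-o$, and at least
$Mn\varphi(a)+M$ otherwise. Take $M>2\sum_e\lambda_e\max|\varphi_e|$, the sum being over the
old arcs. Then every optimal flow comes from an old flow, and $\opt$ increases by
$Mn\varphi(a)\sum_vm_v$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{Main} and \ref{Levels}]
We use the notation of Theorem \ref{Levels}, with $K=\{k\}$ for Theorem \ref{Main}.
For the upper bounds, apply Lemma \ref{convex} to
$$\psi_i(j)\ :=\ \sum_{k\in K}c^k_i\,\frac{\max\{0,j-k+1\}}{n-k+1}\ .$$
For every integer $0\leq j\leq n$, the true cost $\sum_{k\leq j}c^k_i$ is at least $\psi_i(j)$.
If $g$ divides $j$, then $j\geq k\in K$ implies $j-k+1\geq g$, so the true cost is at most
$\rho\psi_i(j)$. Hence the load found is a $\rho$-approximation.

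For the lower bounds we may assume $\rho\geq2$, since $\rho$ is an integer. Let $\theta_k(j)$
be $1$ for $j\geq k$ and $0$ otherwise, and let $\Phi:=\{\theta_k:k\in K\}$. Take a network as
in Lemma \ref{core} with $U:=\rho$, and put $k_0:=\min K$. Give the paid arcs function
$\theta_{k_0}$, weight $1$ and offset $k_0-1=n-gU$, and give the free arcs weight and offset
$0$. This is a $g$-network with the same costs. Each $k-1$ with $k\in K$ is a corner of
$\theta_k$ on $\{0,\dots,n\}$, and $\theta_k(k-1)=0$. So applying Lemma \ref{pin} once for each
$k\in K$, and then normalizing, gives a plain network with the same optimum.

We pass to perfect matchings in the manner of \cite{Tut}. For each arc $e$, take a path with
$2\lambda_e+1$ edges from a left vertex $e^-$ to a right vertex $e^+$. Call its edges in
positions $1,3,\dots,2\lambda_e-1$ {\em charged}. For each vertex $v$ of the network, let $X_v$
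contain all $e^-$ with $e$ leaving $v$, and let $Y_v$ contain all $e^+$ with $e$ entering $v$.
Add new left vertices to $X_v$ or new right vertices to $Y_v$ so that $|X_v|-|Y_v|=b_v/n$, and
join all of $X_v$ to all of $Y_v$. The result is a simple bipartite graph.

The loads of $n$ perfect matchings are the nonnegative integer edge vectors with sum $n$ at
every vertex. Along the path of $e$ such a load reads $z_e,n-z_e,\dots,z_e$ for some
$0\leq z_e\leq n$. Counting the load between $X_v$ and $Y_v$ from both sides gives
$$n|X_v|-\sum_{e\ {\rm leaves}\ v}z_e\ =\ n|Y_v|-\sum_{e\ {\rm enters}\ v}z_e\ ,$$
so $z$ is a flow. Conversely, every flow extends to a load, since a complete bipartite graph
realizes any nonnegative integer vertex sums with equal totals on both sides. For a charged
edge $i$ on the path of $e$, with $\varphi_e=\theta_k$, put $c^k_i:=1$, and let all other costs
be $0$. The optimum of \eqref{shifted} equals that of the network, so Theorem \ref{Levels}
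follows from Lemma \ref{core}.

In Theorem \ref{Main} all edges are counted, and $k\geq2$ since $\rho\geq2$. Replace each
uncharged edge $vv'$ by a copy of $K_{n+1,n+1}$ minus the edge $vv'$, whose other $2n$ vertices
are new. Counting at the new vertices shows that, in every load, this copy contributes the same
amount $j$ at $v$ and at $v'$. Moreover, each $j\in\{0,\dots,n\}$ is attained with loads $0$
and $1$ only: take all $n^2$ edges between new vertices, remove a matching of size $j$, and join
its ends to $v$ and $v'$. So the copy acts like the edge it replaces and need not contain a
$k$-vulnerable edge. Thus the minimum of $f_k$ equals the optimum of the network, and
Theorem \ref{Main} follows too.
\end{proof}

For Theorem \ref{Dichotomy} we use a flow version of the hexagons of \cite{KLMO}. Given triples
covering a finite set, it is NP-complete to decide if some of them form an {\em exact cover},
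that is, a partition of the set \cite{GJ}. For integers $0<r<P$, the {\em hexagon network} has
a vertex of supply $P$ for each element, and a sink $t$ absorbing the total supply. For each
triple $\{i_1,i_2,i_3\}$ it has six further vertices $v_j,v'_j$ of supply $0$, with $j$ taken
modulo $3$. It has {\em outer} arcs $i_jv_j$ and $v'_jt$ of capacity $P$, and {\em inner} arcs
$v_jv'_j$ of capacity $r$ and $v_jv'_{j+1}$ of capacity $P-r$.

\begin{lemma}\label{hexagon}
The hexagon network is feasible. It has a flow in which every outer arc carries $0$ or $P$ if
and only if there is an exact cover. In such a flow, every inner arc is empty or saturated.
\end{lemma}

\begin{proof}
Each element can send its supply into any one triple containing it, and this always extends to
a flow. Doing so for the triples of an exact cover gives a flow of the stated kind. Conversely,
in such a flow the three arcs at any $v_j$ or $v'_j$ are all empty or all saturated. The inner
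arcs of a triple form a hexagon, so the same is true of all twelve arcs of the triple.
The saturated triples then form an exact cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Dichotomy}]
The objective value of a load $y$ is $\sum_i\varphi(y_i)$. Suppose $\varphi=\check\varphi$ on
the multiples of $g$. Since $\check\varphi\leq\varphi$, Lemma \ref{convex} with all
$\psi_i:=\check\varphi$ finds an optimal load.

Suppose now that $\varphi(j)>\check\varphi(j)$ for a multiple $j$ of $g$. Let $h\leq\varphi$ be
the affine function that agrees with $\check\varphi$ near $j$. Let $a<j<a'$ be the integers
closest to $j$ on either side at which $\varphi=h$. Take $\Phi:=\{\varphi\}$ and the hexagon
network with $P:=a'-a$ and $r:=j-a$. Give the outer arcs offset $a$ and weight $1$, and the
inner arcs offset and weight $0$. The total flow on the outer arcs is the same for all flows,
and hence so is $\Lambda:=\sum_{e\ {\rm outer}}h(a+z_e)$. Every flow costs at least $\Lambda$,
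with equality exactly when all outer arcs carry $0$ or $P$. So by Lemma \ref{hexagon}, computing
$\opt$ for these $\gcd(g,a,a')$-networks is NP-hard.

Tilting $h$ slightly shows that $a'$ is a corner of $\varphi$ restricted to $\{j,\dots,n\}$, and
that $a$ is a corner of $\varphi$ restricted to $\{0,\dots,j\}$. The ends of both intervals are
multiples of $g$. So two applications of Lemma \ref{pin} give a $g$-network. One more application
for each corner of $\varphi$ on $\{0,\dots,n\}$, followed by normalizing, gives a plain network,
say with $m$ arcs. Finally, take an integer $M>2m\max|\varphi|$ and replace each arc $e$ by a
path of $M\lambda_e+1$ arcs of weight $1$. Any optimal flow of the new network is optimal for the
previous one. The flows of the new network are the loads of the unimodular system given by its
incidence matrix and its supplies divided by $n$, and their cost is $\sum_kw_kf_k$.
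\end{proof}

\section{Remarks}\label{remarks}

The lexicographic problem of \cite{KOS} ranks $f_n$ first and $f_1$ last. Any other ranking of
$f_1,\dots,f_n$ also defines a lexicographic problem. Call $k$ a {\em leader} of the ranking if
$f_k$ is ranked before all of $f_1,\dots,f_{k-1}$. The ranking of \cite{KOS} is the case $g=1$
of the following statement.

\begin{proposition}\label{orders}
Fix $n$ and a ranking of $f_1,\dots,f_n$. Its lexicographic problem over unimodular systems is
polynomial time solvable if the leaders are exactly $1,g+1,2g+1,\dots,n-g+1$ for some divisor
$g$ of $n$, and is NP-hard otherwise.
\end{proposition}

\begin{proof}
Let $B:=d+n^2$, and let $w_k:=B^j$ if $f_k$ is ranked before exactly $j$ of the others. Since
$0\leq f_k\leq d<B$, the problem is equivalent to minimizing $\sum_kw_kf_k$, as in \cite{KOS}.
Define $\varphi$ from $w$ as before. Split $\{1,\dots,n\}$ into blocks of consecutive integers,
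starting a new block at each leader. If $k$ is a leader, then $w_k$ is at least $B$ times any
other weight in its block or in an earlier block. So the average weight of a block strictly
increases from each block to the next. Also, $w_k$ exceeds $1-1/n$ times the total weight of its
block, since $(1-1/n)(1+n/B)<1$. It follows that the corners of $\varphi$ are $n$ and the numbers
$k-1$ for leaders $k$, and that $\varphi>\check\varphi$ at all other integers. If the corners are
equally spaced, then Lemma \ref{convex} solves the problem.

Otherwise there are pairs of consecutive corners $o,o+u$ and $o',o'+u'$ with $u>u'$. As $w$
depends on $d$, we need a reduction that uses only the positions of the corners. Take the hexagon
network with $P:={\rm lcm}(u,u')$ and $r:=u'$. Split its outer arcs into parallel arcs of capacity
$u$, and its inner arcs into parallel arcs of capacity $u'$. If every arc is empty or saturated,
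then the flow through each $v_j$ and $v'_j$ is a multiple of both $u$ and $u'$, and so is $0$ or
$P$. By Lemma \ref{hexagon}, such a flow exists if and only if there is an exact cover.

Add $o$ to the flow on each outer arc and $o'$ on each inner arc, and adjust the supplies
accordingly. Each supply $b_v$ is now a sum of polynomially many terms $\pm a$, with $a$ a corner.
Take $n$ disjoint copies of the graph, with all supplies $0$. For each term $+a$ of each $b_v$,
add a vertex of supply $na$ with arcs to the $n$ copies of $v$. For each term $-a$, add a vertex
of supply $-na$ with arcs from these copies. Give all arcs capacity $n$. The flows of this network
are the loads of a unimodular system.

In every flow, the total on the star of an added vertex is $na$. The hexagon network has four
layers, with arcs only from one layer to the next. So the total between two consecutive layers,
over all copies, is also the same in every flow. On each of these groups of arcs, bound $\varphi$
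from below by an affine function. Let it touch $\varphi$ exactly at $a$ for a star, at $o,o+u$ for
outer arcs, and at $o',o'+u'$ for inner arcs. Summing gives a lower bound on the objective which
is the same for all flows. A flow attains it exactly when every arc carries one of its touching
values. By the above, such a flow exists if and only if there is an exact cover. So inspecting a
lexicographically optimal solution, if there is one, decides the exact cover problem.
\end{proof}

Total unimodularity cannot be relaxed to subdeterminants at most $2$, even for minimizing $f_n$
with $n=2$. This follows from a small change to the disjoint paths example of \cite{KOS}. Given a
directed graph with terminals $s_1,t_1,s_2,t_2$, add vertices $s,t$ and arcs $ss_1,ss_2,t_1t,t_2t$.
Append the equation $z_{ss_1}=z_{t_1t}$ to those of a unit $s$-$t$ flow. Expanding along the new
row shows that all subdeterminants are at most $2$ in absolute value. Two $0/1$ solutions with
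disjoint supports exist exactly when there are arc-disjoint paths from $s_1$ to $t_1$ and from
$s_2$ to $t_2$, which is NP-complete to decide \cite{FHW}.

Finally, the total supply of our networks grows with the input. So the lower bounds do not apply
to a fixed number of $s$-$t$ paths, in accordance with \cite{AENYZ}. We do not know if the sampling
of links can be derandomized, which would give Theorems \ref{Main} and \ref{Levels} under the
assumption ${\rm P}\neq\NP$. The approximation threshold for a general nonnegative $w$ in
Theorem \ref{Dichotomy} also remains open.

\begin{thebibliography}{99}

\bibitem{AENYZ}
S. Assadi, E. Emamjomeh-Zadeh, A. Norouzi-Fard, S. Yazdanbod, H. Zarrabi-Zadeh:
The minimum vulnerability problem. Algorithmica 70 (2014).

\bibitem{BT}
S. Baum, L.E. Trotter, Jr.: Integer rounding and polyhedral decomposition for totally unimodular
systems. Lecture Notes in Economics and Mathematical Systems 157:15--23 (1978).

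\bibitem{CCKK}
D. Chakrabarty, C. Chekuri, S. Khanna, N. Korula:
Approximability of capacitated network design. arXiv:1009.5734.

\bibitem{DKKMS}
I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra:
Towards a proof of the 2-to-1 games conjecture? Proceedings of STOC (2018).

\bibitem{EKS}
G. Even, G. Kortsarz, W. Slany: On network design problems: fixed cost flows and the covering
Steiner problem. ACM Transactions on Algorithms 1 (2005).

\bibitem{FHW}
S. Fortune, J. Hopcroft, J. Wyllie: The directed subgraph homeomorphism problem.
Theoretical Computer Science 10 (1980).

\bibitem{GHKO}
J. Gajarsk\'y, P. Hlin\v{e}n\'y, M. Kouteck\'y, S. Onn:
Parameterized shifted combinatorial optimization. arXiv:1702.06844.

\bibitem{GJ}
M.R. Garey, D.S. Johnson: Computers and Intractability. Freeman (1979).

\bibitem{KOS}
V. Kaibel, S. Onn, P. Sarrabezolles: The unimodular intersection problem.
Operations Research Letters 43:592--594 (2015).

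\bibitem{KMS}
S. Khot, D. Minzer, M. Safra: Pseudorandom sets in Grassmann graph have near-perfect expansion.
Annals of Mathematics 198 (2023).

\bibitem{KLMO}
M. Kouteck\'y, A. Levin, S.M. Meesum, S. Onn:
Approximate shifted combinatorial optimization. arXiv:1706.02075.

\bibitem{LM}
E. Lee, P. Manurangsi: Hardness of approximating bounded-degree Max 2-CSP and independent set on
$k$-claw-free graphs. arXiv:2309.04099.

\bibitem{LO}
A. Levin, S. Onn: Shifted matroid optimization. arXiv:1507.00447.

\bibitem{MZ}
D. Minzer, K.Z. Zheng: Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441.

\bibitem{OSZ}
M.T. Omran, J.-R. Sack, H. Zarrabi-Zadeh: Finding paths with minimum shared edges.
Journal of Combinatorial Optimization 26 (2013).

\bibitem{Tre}
L. Trevisan: Non-approximability results for optimization problems on bounded degree instances.
Proceedings of STOC (2001).

\bibitem{Tut}
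W.T. Tutte: A short proof of the factor theorem for finite graphs.
Canadian Journal of Mathematics 6 (1954).

\end{thebibliography}

\end{document}
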